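\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{{\mathbf 1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ub}{\underline{b}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{standassum}[theorem]{Standing Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Robust Time-inconsistent Mean-Variance Controls with a Committed Adversary: A Free Boundary Approach}
\author{Claude}
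\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the time-consistent mean-variance portfolio of an investor who, at every date, judges her policy by its worst-case model over the whole remaining horizon. Existing game formulations replace this worst case by an adversary who optimizes only locally in time. We take a constant risk aversion $\gamma$ and let the drift and the nondegenerate covariance of returns be any adapted processes in a product of compact convex sets that excludes zero drift. On every horizon there is exactly one equilibrium among deterministic strategies. It is the limit of the discrete-time equilibria, which are unique among all bounded history-dependent strategies. It equals the worst-case Markowitz portfolio with $\gamma$ replaced by an effective risk aversion $\Gamma(\tau)$, where $\tau$ is the time to maturity, and $\Gamma$ is given by a nonlocal supercooled Stefan problem. If the Sharpe ratio of that portfolio ranges over an interval of half-width $\kappa>0$, then
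\[
\log\Gamma(\tau)\sim\frac{\kappa^2\tau}{\log\tau},\qquad\tau\to\infty .
\]
The investor thus withdraws from the market at long horizons. The constant strategy given by the game formulations instead has a worst-case loss that grows at least quadratically in $\tau$.
\\[2ex]
\noindent\textbf{Keywords:} Robust mean-variance analysis, time inconsistency, equilibrium controls, effective risk aversion, Stefan problem, law of the iterated logarithm
\\[2ex]
\noindent\textbf{Mathematics Subject Classification:} 91G10, 93E20, 35R35, 60J65
\end{abstract}

\section{Introduction}

An investor with mean-variance (MV) preferences will not want to follow tomorrow the plan that is best today. Since \cite{strotz}, the usual response is to look for an equilibrium among her successive selves; see \cite{bc10,hjz12,bkm17} for the continuous-time theory. An investor who also distrusts her model can rank policies by their performance under the least favorable member of a set of models \cite{gs89,ce02,ej13}. The purpose of such a ranking is to give a guarantee that holds whichever model is true.

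The two ideas are hard to combine, because the variance makes the search for the least favorable model time-inconsistent as well. The literature has taken two routes. In \cite{ip19,pwz}, the investor commits to her policy at time zero, so the worst case is computed only once. In \cite{p18,hpw21,hpw22,lqz,hpw25}, the investor plays an equilibrium and so does the adversary, whose model is tested only against deviations on short time intervals. The extended HJB systems used in applications such as \cite{zlg16} also optimize over models pointwise in time. For constant risk aversion and a set of drifts and covariances, both routes give a separation principle: find the least favorable constant coefficients, then solve the classical problem \cite{pwz,lqz}.

The most direct combination is missing from this list. In it, each self evaluates the continuation policy by the actual supremum over all models, and the selves play an equilibrium. Han, Pun and Wong \cite[(2.13)]{hpw25} write down this definition and set it aside, because different selves then have different worst cases in mind. Such disagreement, however, is what consistent planning under ambiguity is meant to handle \cite{sin11}, and the supremum is what makes the value a guarantee. The same paper asks how ambiguity aversion translates into risk aversion under time inconsistency. For expected utility the two coefficients add \cite{m04}, while the computations in \cite{hpw25}, for a state-dependent penalty, indicate a stronger interaction.

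We solve the problem with the actual supremum for a constant risk aversion $\gamma$, any number of assets, and a fixed product of compact convex sets of drifts and positive definite covariances. To our knowledge it has not been solved before, even for one asset with an interval of drifts. There are three main results.
\begin{enumerate}
\item On every horizon there is a unique equilibrium among deterministic strategies (Theorem \ref{thm:wp}). When zero is not a possible drift, it is the worst-case Markowitz portfolio for an effective risk aversion $\Gamma(\tau)$ that is nondecreasing in the time to maturity $\tau$.
\item With finitely many trading dates, the subgame perfect equilibrium is unique among all bounded history-dependent strategies, and it converges to this solution (Theorem \ref{thm:disc}).
\item If the Sharpe ratio of that portfolio is ambiguous, with half-width $\kappa>0$, then $\Gamma(\tau)=\exp\{(1+o(1))\kappa^2\tau/\log\tau\}$ as $\tau\to\infty$ (Theorem \ref{thm:lil}).
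\end{enumerate}
Thus the separation principle gives the right composition of the portfolio and the wrong size, by a factor that diverges almost exponentially. The strategy of the game formulations is eventually worse, in the worst case, than not investing (Proposition \ref{prop:gain}). We also solve the problem for a constant entropy penalty, where the effective risk aversion grows linearly in $\tau$ (Proposition \ref{prop:ent}).

Two ingredients of the proofs are classical: writing a worst-case variance as a minimum of worst-case second moments \cite{walley}, and the bang-bang solution of the resulting control problem \cite{benes,iw77}. For criteria that depend on a single lognormal law, deterministic equilibria solve an integral equation in two cumulative quantities \cite{lwx}. Here the cost depends on the whole path of the strategy, and a free boundary problem takes the place of that equation. Long horizons correspond to the blow-up of its boundary speed. Iterated-logarithm corrections to blow-up rates are known for the classical supercooled Stefan problem \cite{hv96} and for curve shortening \cite{av95}. Our boundary condition is different and we do not use those results. We obtain the rate from a virial identity and two probabilistic estimates.

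Section \ref{sec:form} sets up the problem. Section \ref{sec:cond} computes the worst case and characterizes equilibria, and Section \ref{sec:wp} gives well-posedness. Section \ref{sec:eff} studies the effective risk aversion, and Section \ref{sec:con} concludes. The proofs are in Appendix \ref{sec:app}.

\section{Problem Formulation}\label{sec:form}

\subsection{The Models and the Controls}

There are $d$ risky assets, the interest rate is zero, and $S$ denotes the vector of cumulative returns. A \emph{model} $\q$ is a filtered probability space on which
\[
dS_r=b_r\,dr+dM_r,\qquad d\langle M\rangle_r=\Sigma_r\,dr,\qquad (b_r,\Sigma_r)\in\cB\times\cC,
\]
where $M$ is a continuous martingale and $(b,\Sigma)$ is progressively measurable. We write $\cQ$ for the collection of all models.

\begin{standassum}\label{assum}
$\cB\subset\R^d$ is nonempty, compact and convex, and $0\notin\cB$. $\cC$ is a nonempty compact convex set of positive definite $d\times d$ matrices. The risk aversion $\gamma>0$ is constant.
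\end{standassum}

We index dates by the time to maturity $\tau\in[0,T]$. A \emph{strategy} is a bounded measurable function $u:[0,T]\to\R^d$, where $u(\tau)$ lists the amounts held when time $\tau$ remains. The self at $\tau$, with wealth $x_0$, has the cost
\begin{equation}\label{eq:J}
J(\tau,x_0;u):=\sup_{\q\in\cQ}\Big\{\frac\gamma2\Var^\q[X]-\E^\q[X]\Big\},\qquad X:=x_0+\int_0^\tau u(\tau-r)'\,dS_r .
\end{equation}
Current wealth only shifts this cost by a constant, and past returns do not restrict future models. Time is therefore the only payoff-relevant state, which is why we work with deterministic strategies. History-dependent strategies are treated in Section \ref{sec:disc}.

\begin{definition}\label{def:eq}
A strategy $u$ is an equilibrium if, for almost every $\tau\in(0,T]$ and all $x_0\in\R$ and $\eta\in\R^d$,
\begin{equation}\label{eq:spike}
\liminf_{\eps\downarrow0}\frac{J(\tau,x_0;u+\eta\id_{(\tau-\eps,\tau]})-J(\tau,x_0;u)}{\eps}\ge0 .
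\end{equation}
\end{definition}

This is the definition in \cite[(2.13)]{hpw25}, applied to our set of models. We call the adversary \emph{committed} because, against each self, he chooses a model for the whole remaining horizon.

For a position $u\in\R^d$, define
\[
a(u):=\max_{\Sigma\in\cC}\sqrt{u'\Sigma u},\qquad \ub(u):=\min_{b\in\cB}u'b,\qquad k(u):=\frac12\Big(\max_{b\in\cB}u'b-\ub(u)\Big),
\]
\[
F(\Gamma,u):=\frac\Gamma2a(u)^2-\ub(u).
\]
The function $a$ is a norm, and $k\le\bar\kappa a$ for some constant $\bar\kappa$. The function $F(\Gamma,\cdot)$ is strongly convex, uniformly in $\Gamma\ge\gamma$. Let $u_\circ$ be the minimizer of $F(1,\cdot)$. It is nonzero because $0\notin\cB$. By homogeneity, $F(\Gamma,\cdot)$ is minimized at $u_\circ/\Gamma$. Put
\begin{equation}\label{eq:lk}
\ell:=a(u_\circ),\qquad\kappa:=k(u_\circ)/\ell .
\end{equation}
Optimizing along rays shows that $\ub(u_\circ)=\ell^2$ and that $\ub(u)\le\ell a(u)$ for all $u$. So $u_\circ$ is the worst-case Markowitz portfolio, and at its largest volatility its Sharpe ratio ranges over $[\ell,\ell+2\kappa]$. For one asset with unit volatility and $\cB=[B-\kappa,B+\kappa]\subset(0,\infty)$, we have $\ell=B-\kappa$.

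\subsection{Comparison between Different Equilibrium Controls}\label{sec:comp}

By the minimax theorem, $\frac12u'\Sigma u-u'b$ has a saddle point $(u_\circ;b_\circ,\Sigma_\circ)$, and $u_\circ=\Sigma_\circ^{-1}b_\circ$. When the strategy and the coefficients are deterministic, the expression in braces in \eqref{eq:J} equals $-x_0+\int(\frac\gamma2u'\Sigma u-u'b)\,dr$. Hence the constant position $u_\circ/\gamma$ and the constant model $(b_\circ,\Sigma_\circ)$ form a local saddle point of the kind studied in \cite{hpw25}. The same position is obtained in \cite[Section 3]{lqz}, where the adversary responds to the investor. We call $u_\circ/\gamma$ the \emph{game strategy}.

Table \ref{tab} compares the MV gain $-J(\tau,0;u)$, or its counterpart, in the three formulations. The first row is proved in \cite{pwz} for known marginal volatilities. The gain in the second row is computed under the adversary's equilibrium model and is not a guarantee.

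\begin{table}[ht]
\centering
\begin{tabular}{l|l|c|l}
\hline
Investor & Adversary & Gain over horizon $\tau$ & Source\\
\hline
committed & committed & $(e^{\ell^2\tau}-1)/(2\gamma)$ & \cite{pwz}\\
equilibrium & equilibrium & $\ell^2\tau/(2\gamma)$ & \cite{lqz}\\
equilibrium & committed & bounded in $\tau$ if $\kappa>0$ & Proposition \ref{prop:gain}\\
\hline
\end{tabular}
\caption{Three formulations of robust MV selection}\label{tab}
\end{table}

\section{Necessary and Sufficient Conditions}\label{sec:cond}

A committed adversary gains from spreading terminal wealth. He will raise the drift of wealth when it is above a moving target and lower it when it is below. The distance to the target is then a reflected Brownian motion with drift, which we now describe with cumulative variance as the clock.

A \emph{barrier} is a nondecreasing, absolutely continuous function $D$ on an interval $[0,\bar s]$, with $D(0)=0$ and $D'\in L^2$. Let $W$ be a standard Brownian motion. For $0\le r\le s\le\bar s$ and $x\ge0$, put
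\[
N_r:=W_r+D(s)-D(s-r),\qquad H_r:=\max_{r'\le r}(-N_{r'}),
\]
\begin{equation}\label{eq:V}
V(s,x):=\frac\gamma2\E\big[(N_s+x\vee H_s)^2\big],\qquad p:=V_x,\qquad q:=V_{xx}.
\end{equation}
Define $\hat x(s)$ and $G_D(s)$ by
\begin{equation}\label{eq:G}
p(s,\hat x(s))=1,\qquad G_D(s):=q(s,\hat x(s)).
\end{equation}

\begin{lemma}\label{lem:bar}
Let $D$ and $\tilde D$ be barriers on $[0,\bar s]$, each satisfying $\bar s+\int_0^{\bar s}|D'|^2\le K$. There is a constant $C=C(\gamma,K)$ such that the following hold.
\begin{itemize}
\item[(1)] $V(s,\cdot)$ is $C^1$ on $[0,\infty)$ and smooth on $(0,\infty)$, with $p(s,0)=0$, $q\ge\gamma$ and $q_x\le0$. The function $G_D$ is well defined and smooth, with $G_D(0)=\gamma$, $\gamma\le G_D\le C$ and $|G_D'|\le C$.
\item[(2)] $|G_D(s)-G_{\tilde D}(s)|\le C\sup_{[0,s]}|D-\tilde D|$.
\item[(3)] If $D$ is smooth and convex, then $\log q(s,\cdot)$ is convex and $G_D$ is nondecreasing.
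\end{itemize}
\end{lemma}

To a strategy $u$ we attach a clock $s_u$, a barrier $D_u$ and a function $\Gamma_u$ by
\begin{equation}\label{eq:Gu}
s_u(\tau):=\int_0^\tau a(u(t))^2dt,\qquad D_u(s_u(\tau)):=\int_0^\tau k(u(t))\,dt,\qquad\Gamma_u(\tau):=G_{D_u}(s_u(\tau)).
\end{equation}
Since $k\le\bar\kappa a$, a change of variables shows that $D_u$ is a barrier with $\int|D_u'|^2\le\bar\kappa^2T$. The value $\Gamma_u(\tau)$ depends only on $u|_{[0,\tau]}$. By Lemma \ref{lem:bar}, $\Gamma_u$ is bounded and Lipschitz, uniformly over strategies with a common bound.

\begin{theorem}\label{thm:char}
For every strategy $u$, the supremum in \eqref{eq:J} is attained, and
\begin{equation}\label{eq:cost}
J(\tau,x_0;u)=-x_0+\int_0^\tau F(\Gamma_u(t),u(t))\,dt .
\end{equation}
Moreover, $u$ is an equilibrium if and only if
\begin{equation}\label{eq:fix}
u(\tau)=u_\circ/\Gamma_u(\tau)\quad\text{for almost every }\tau .
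\end{equation}
If \eqref{eq:fix} holds for every $\tau$, then \eqref{eq:spike} holds for every $\tau>0$.
\end{theorem}

Each self therefore solves a one-period robust Markowitz problem, with a risk aversion $\Gamma_u$ that is determined by the positions of her successors.

\section{Well-posedness Results}\label{sec:wp}

\subsection{Continuous trading}

\begin{theorem}\label{thm:wp}
There is a smooth nondecreasing function $\Gamma:[0,\infty)\to[\gamma,\infty)$, with $\Gamma(0)=\gamma$, such that on every horizon
\[
u^*(\tau):=u_\circ/\Gamma(\tau)
\]
is an equilibrium. Up to null sets, it is the only equilibrium in the sense of Definition \ref{def:eq}. Its cost is
\begin{equation}\label{eq:value}
J(\tau,x_0;u^*)=-x_0-\frac{\ell^2}2\int_0^\tau\frac{dt}{\Gamma(t)} .
\end{equation}
If $\kappa=0$, then $\Gamma\equiv\gamma$. If $\kappa>0$, then $\Gamma(\tau)>\gamma$ for every $\tau>0$.
\end{theorem}

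In particular, the game strategy satisfies Definition \ref{def:eq} if and only if $\kappa=0$. The proof shows that the equilibrium barrier $D=D_{u^*}$ solves
\begin{equation}\label{eq:stefan}
\left\{\begin{aligned}
&p_s=\tfrac12p_{xx}+D'(s)p_x\quad(x>0),\qquad p(s,0)=0,\qquad p(0,x)=\gamma x,\\
&D'(s)=\frac\kappa\ell\,p_x\big|_{\{p=1\}} .
\end{aligned}\right.
\end{equation}
This is a supercooled Stefan problem, written in the frame of its boundary. It is nonlocal because the boundary speed is read on the level set $\{p=1\}$ instead of at the boundary.

\subsection{Discrete trading}\label{sec:disc}

Fix dates $0=\tau_0<\dots<\tau_n=T$ with mesh $\Delta$. Self $i$ acts when $\tau_i$ remains, and her position is held on $(\tau_{i-1},\tau_i]$. Her rule may be any bounded Borel function of past returns and past positions. After any history, her cost is the supremum in \eqref{eq:J} over models for the future returns, with $X$ generated by her own position and the rules of her successors. A profile of rules is \emph{subgame perfect} if, after every history, each self's position minimizes her cost over $\R^d$.

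\begin{theorem}\label{thm:disc}
For every choice of dates there is exactly one subgame perfect profile. It does not depend on the history, so it defines a strategy $u^\Delta$. There is a constant $C$, independent of the dates, such that
\[
\sup_{0<\tau\le T}|u^\Delta(\tau)-u^*(\tau)|\le C\sqrt\Delta .
\]
\end{theorem}

We do not exclude history-dependent solutions of the infinitesimal condition \eqref{eq:spike}. By Theorem \ref{thm:disc}, however, $u^*$ is the only limit of equilibria with discrete trading.

\section{Effective Risk Aversion}\label{sec:eff}

\subsection{Varying the Horizon}

\begin{theorem}\label{thm:lil}
If $\kappa>0$, then
\[
\lim_{\tau\to\infty}\frac{\log\tau}{\tau}\,\log\Gamma(\tau)=\kappa^2 .
\]
\end{theorem}

The limit depends neither on the risk aversion $\gamma$ nor on the worst-case Sharpe ratio $\ell$. The following heuristic explains its form. Write
\begin{equation}\label{eq:AT}
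\sigma(\tau):=a(u^*(\tau))=\frac{\ell}{\Gamma(\tau)},\qquad A(\tau):=\int_\tau^\infty\sigma(t)\,dt,\qquad\Theta(\tau):=\int_\tau^\infty\sigma(t)^2dt .
\end{equation}
On a very long horizon, by the date when $\tau$ remains, the adversary can have moved wealth by $\kappa A(\tau)$, against noise of variance $\Theta(\tau)$. By the law of the iterated logarithm, he can keep wealth on one side of the target if $\kappa A$ exceeds $\sqrt{2\Theta\log\log(1/\Theta)}$. Successive selves cut their positions until he is just able to do so. If $\sigma$ decays locally at rate $\beta$, then $A^2/\Theta\approx2/\beta$ and $\log\log(1/\Theta)\approx\log\tau$. Equality in the threshold gives $\beta\approx\kappa^2/\log\tau$.

The next result compares what the two strategies guarantee.

\begin{proposition}\label{prop:gain}
Suppose $\kappa>0$. The guaranteed gain $-J(\tau,0;u^*)$ is positive and increasing for $\tau>0$, and
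\[
\frac{\ell(\ell+2\kappa)}{4\gamma\kappa^2}\le\lim_{\tau\to\infty}\big(-J(\tau,0;u^*)\big)\le\frac{\ell(\ell+2\kappa)}{2\gamma\kappa^2}.
\]
For the game strategy,
\[
J(\tau,0;u_\circ/\gamma)\ge\frac{\ell\tau}{2\gamma}\big(\kappa^2\ell\tau-\ell-2\kappa\big).
\]
\end{proposition}

So the game strategy has a larger worst-case cost than not investing as soon as $\tau>(\ell+2\kappa)/(\kappa^2\ell)$.

\subsection{An Entropy Penalty}

Withdrawal also occurs when models are penalized instead of constrained. In this subsection only, let $dS=B\,dr+dW$ under a reference measure $\p$, with $B\in\R^d\setminus\{0\}$. For $\theta>0$, replace \eqref{eq:J} by
\begin{equation}\label{eq:Jent}
J(\tau,x_0;u):=\sup_{\q:\ \mathrm{KL}(\q|\p)<\infty}\Big\{\frac\gamma2\Var^\q[X]-\E^\q[X]-\frac1\theta\mathrm{KL}(\q|\p)\Big\},
\end{equation}
where $\mathrm{KL}$ is relative entropy. This corresponds to the constant ambiguity term $\Phi_j=1/\theta$ in \cite{hpw25}. We now require an equilibrium to have finite cost. Arguing as in Section \ref{sec:comp}, the local saddle point is $u=B/(\gamma+\theta)$ with drift distortion $-\theta u$, so the two aversions add as in \cite{m04}.

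\begin{proposition}\label{prop:ent}
Under \eqref{eq:Jent}, on every horizon the unique equilibrium, up to null sets, is $B/\Gamma^\theta(\tau)$, where
\[
\frac{d\Gamma^\theta}{d\tau}=\theta|B|^2\Big(1-\frac\theta{\Gamma^\theta}\Big)^2,\qquad\Gamma^\theta(0)=\gamma+\theta .
\]
In particular, $\Gamma^\theta(\tau)\sim\theta|B|^2\tau$ as $\tau\to\infty$. The strategy $B/(\gamma+\theta)$ has infinite cost whenever $\tau\ge(\gamma+\theta)^2/(\gamma\theta|B|^2)$.
\end{proposition}

Here the additive rule is correct only at maturity. At long horizons, risk aversion disappears from the leading order, and the size of the position, asymptotically $1/(\theta|B|\tau)$, decreases with the Sharpe ratio.

\section{Conclusions}\label{sec:con}

With constant coefficients and constant risk aversion, an MV investor who faces no ambiguity holds a constant equilibrium position. A committed investor who does face ambiguity only replaces the coefficients by the least favorable ones. When she can neither commit nor trust the drift of her portfolio, her effective risk aversion diverges with the horizon. This gives a proved instance, in a different specification, of the strong interaction between ambiguity and time inconsistency suggested in \cite{hpw25}.

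The mechanism rests on two features of the problem. The variance penalizes favorable surprises as well as unfavorable ones, and the set of models contains random drifts. With deterministic coefficients only, the worst case would give back the game strategy. Our results do not cover wealth-dependent risk aversion, state- or control-dependent penalties, or sets of coefficients that evolve randomly. For a committed adversary these cases remain open.

\appendix
\section{Proofs}\label{sec:app}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{proof}[Proof of Lemma \ref{lem:bar}]
\emph{Step 1: the first derivative.} Let $s>0$. By the Cameron--Martin theorem, the law of $N$ is equivalent to Wiener measure, with a density whose second moment is at most $e^K$. In particular $H_s$ has no atoms, so we can differentiate \eqref{eq:V} under the expectation and the derivative is continuous. Optional stopping at the first zero of $x+N$ gives
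\begin{equation}\label{eq:p}
p(s,x)=\gamma\E\big[(x+N_s)\id_{\{H_s<x\}}\big]=\gamma x+\gamma\int_0^sD'(s-r)\,\p(H_r<x)\,dr .
\end{equation}
Under Wiener measure, the event $\{H_r<x\}$ has probability at most $x/\sqrt r$. The Cauchy--Schwarz inequality therefore gives $\p(H_r<x)\le e^{K/2}x^{1/2}r^{-1/4}$. Applying it once more in \eqref{eq:p},
\begin{equation}\label{eq:pbd}
\gamma x\le p(s,x)\le\gamma x+\min\{\gamma D(s),\,C\sqrt x\}.
\end{equation}

\emph{Step 2: interior regularity.} For $z\ge D(s)$, put
\begin{equation}\label{eq:U}
U(s,z):=V(s,z-D(s))=\frac\gamma2\E\Big[\Big(W_s+z\vee\max_{r\le s}\big(D(s-r)-W_r\big)\Big)^2\Big].
\end{equation}
This function is continuous. Up to the factor $\gamma/2$, it is the second moment at time $s$ of a Brownian motion started at $z$ and reflected upward at the curve $r\mapsto D(s-r)$. By the strong Markov property it has the parabolic mean value property above the curve. Hence $U_s=\frac12U_{zz}$ on $\{s>0,\ z>D(s)\}$.

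The function $U-\frac\gamma2(z^2+s)$ vanishes at $s=0$. Its extension by zero to $s<0$ thus solves the heat equation across $\{s=0,\ z>0\}$. As $D$ is nondecreasing, a point with $z-D(s)\ge\delta$ is the top center of a backward parabolic cylinder of radius $\delta/2$ inside the extended domain. By interior estimates, each derivative of $U$ is bounded on $\{\delta\le z-D(s)\le1/\delta\}$ by a constant that depends only on its order, $\delta$, $\gamma$ and $K$.

Let $\tilde U$ correspond to $\tilde D$. For bounded $z$, formula \eqref{eq:U} gives
\begin{equation}\label{eq:Udiff}
|U(s,z)-\tilde U(s,z)|\le C\sup_{[0,s]}|D-\tilde D| .
\end{equation}
By the same interior estimates, this bound extends to each derivative of $U-\tilde U$ at points lying at least $\delta$ above both barriers, with $C$ depending also on $\delta$.

\emph{Step 3: the second derivative.} Suppose first that $D$ is smooth. The Robin problem
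\begin{equation}\label{eq:robin}
q_s=\tfrac12q_{xx}+D'(s)q_x,\qquad q_x(s,0)+2D'(s)q(s,0)=0,\qquad q(0,x)=\gamma,
\end{equation}
has a bounded classical solution, which is smooth up to $x=0$ for $s>0$; see \cite{friedman}. Its primitive in $x$ solves the first line of \eqref{eq:stefan}, and so equals \eqref{eq:p} by optional stopping. This solution is therefore $V_{xx}$.

Let $L_r:=(H_r-x)^+$, so that $x+N+L$ is the reflection of $x+N$ at zero. By It\^o's formula and \eqref{eq:robin}, the process
\[
q(s-r,x+N_r+L_r)\exp\Big(2\int_0^rD'(s-t)\,dL_t\Big)
\]
is a local martingale. It is dominated by the integrable variable $Ce^{CH_s}$. Hence
\begin{equation}\label{eq:FK}
q(s,x)=\gamma\,\E\exp\Big(2\int_0^sD'(s-r)\id_{\{H_r>x\}}\,dH_r\Big).
\end{equation}
This shows that $q\ge\gamma$ and $q_x\le0$. A general barrier is a limit in $H^1$ of smooth barriers, and both inequalities pass to the limit by Step 2.

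\emph{Step 4: parts (1) and (2).} By \eqref{eq:pbd} and $q\ge\gamma$, the point $\hat x(s)$ exists, is unique, and lies in $[c,1/\gamma]$. Since $p(s,\cdot)$ is concave and vanishes at zero,
\begin{equation}\label{eq:Gx}
\gamma\le G_D(s)\le1/\hat x(s).
\end{equation}
The point $\hat z(s):=\hat x(s)+D(s)$ solves $U_z(s,\hat z)=1$, and $U_{zz}\ge\gamma$. By the implicit function theorem, $\hat z$ and $G_D=U_{zz}(s,\hat z)$ are smooth. We have $\hat z'=-q_x/(2q)$ and
\begin{equation}\label{eq:Gprime}
G_D'(s)=\tfrac12\big(q_{xx}-q_x^2/q\big)=\tfrac12q\,(\log q)_{xx}\qquad\text{at }(s,\hat x(s)).
\end{equation}
Step 2 bounds this expression, which proves (1).

For (2), let $\delta:=\sup_{[0,s]}|D-\tilde D|$. Since $G_D$ and $G_{\tilde D}$ are bounded, we may assume $\delta\le c/2$, where $c$ is the lower bound on $\hat x$. Then the segment between the two points $\hat z(s)$ lies at least $c/2$ above both barriers. On this segment, $|U_z-\tilde U_z|+|U_{zz}-\tilde U_{zz}|\le C\delta$. As $U_{zz}\ge\gamma$, the two points differ by at most $C\delta$. The bound on $U_{zzz}$ gives (2).

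\emph{Step 5: part (3).} After an integration by parts, the exponent in \eqref{eq:FK} equals
\[
2D'(0)(H_s-x)^++2\int_0^sD''(s-r)(H_r-x)^+dr .
\]
If $D''\ge0$, this is convex in $x$. H\"older's inequality then shows that $\log q(s,\cdot)$ is convex, and \eqref{eq:Gprime} gives $G_D'\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Take $x_0=0$, and write $s=s_u(\tau)$ and $D=D_u$. In integrals over $r$, the strategy is evaluated at $\tau-r$. For $y\in\R$, let
\[
Y_0=y,\qquad dY_r=u'dS_r-(\ub+k)(u)\,dr .
\]
In every model, the drift of $Y$ lies in $[-k(u),k(u)]$ and its variance rate is at most $a(u)^2$. We first show that
\begin{equation}\label{eq:second}
\max_{\q\in\cQ}\frac\gamma2\E^\q[Y_\tau^2]=V(s,|y|).
\end{equation}

Add to $Y$ an integral with respect to an independent Brownian motion, so that the sum $\tilde Y$ has variance rate exactly $a(u)^2$. Conditional Jensen's inequality gives $\E[Y_\tau^2]\le\E[\tilde Y_\tau^2]$. Put $\tilde N:=\int\mathrm{sgn}(\tilde Y)\,d\tilde Y$, with $\mathrm{sgn}(0)=-1$. By Tanaka's formula and Skorokhod's lemma \cite[Section 3.6]{ks},
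\[
|\tilde Y_\tau|=\max\Big\{|y|+\tilde N_\tau,\ \max_{r\le\tau}(\tilde N_\tau-\tilde N_r)\Big\}.
\]
The right side can only increase if the drift of $\tilde N$ is replaced by its upper bound $k(u)$. The martingale part of $\tilde N$ has deterministic quadratic variation. So, after this replacement, $\tilde N$ has the law of $N$ run at the clock $r\mapsto s-s_u(\tau-r)$. The right side then has the law of $N_s+|y|\vee H_s$, which proves ``$\le$'' in \eqref{eq:second}.

For equality, choose a deterministic measurable $\Sigma_r$ that attains $a(u)$. Let $b_r$ maximize $u'b$ when $Y_r>0$ and minimize it when $Y_r\le0$. Since $Y$ is a functional of $S$, Girsanov's theorem constructs such a model $\q^y$ from the driftless Gaussian model with covariance $\Sigma_r$, to which it is equivalent. Under $\q^y$ every inequality above is an equality. This proves \eqref{eq:second}.

Let $\lambda:=\int_0^\tau(\ub+k)(u)\,dr$, so that $X=Y_\tau-y+\lambda$. In every model,
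\[
\frac\gamma2\Var[X]-\E[X]=\frac\gamma2\E[Y_\tau^2]+y-\lambda+\frac1{2\gamma}-\frac1{2\gamma}\big(1+\gamma\E[Y_\tau]\big)^2 .
\]
Take $y=-\hat x(s)$. By \eqref{eq:second}, the function $y'\mapsto V(s,|y'|)-\frac\gamma2\E^{\q^y}[(Y_\tau+y'-y)^2]$ is nonnegative and vanishes at $y$. Differentiating there gives $\gamma\E^{\q^y}[Y_\tau]=-p(s,\hat x(s))=-1$. Thus $\q^y$ attains the supremum in \eqref{eq:J}, and
\[
J(\tau,0;u)=V(s,\hat x)-\hat x-\lambda+\frac1{2\gamma}=U(s,\hat z)-\hat z+\frac1{2\gamma}-\int_0^\tau\ub(u(t))\,dt .
\]
The function $s\mapsto U(s,\hat z(s))-\hat z(s)$ equals $-1/(2\gamma)$ at zero. Its derivative is $U_s=\frac12G_D(s)$, because $U_z(s,\hat z)=1$. The substitution $s=s_u(t)$ now gives \eqref{eq:cost}.

Finally, let $u^\eps:=u+\eta\id_{(\tau-\eps,\tau]}$. The functions $\Gamma_{u^\eps}$ and $\Gamma_u$ agree on $[0,\tau-\eps]$, and both are within $C\eps$ of $\Gamma_u(\tau)$ on $(\tau-\eps,\tau]$. By \eqref{eq:cost}, the quotient in \eqref{eq:spike} equals
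\[
\frac1\eps\int_{\tau-\eps}^\tau\big[F(\Gamma_u(\tau),u(t)+\eta)-F(\Gamma_u(\tau),u(t))\big]dt+O(\eps).
\]
At every Lebesgue point of $u$, this converges to $F(\Gamma_u(\tau),u(\tau)+\eta)-F(\Gamma_u(\tau),u(\tau))$. The limit is nonnegative for all $\eta$ if and only if $u(\tau)=u_\circ/\Gamma_u(\tau)$. If \eqref{eq:fix} holds everywhere, then $u$ is continuous and every point is a Lebesgue point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
Fix $T$. Let $u$ and $\tilde u$ be strategies with a common bound, and suppose that $a(u)\ge c_0>0$. We claim that
\begin{equation}\label{eq:volterra}
|\Gamma_u(\tau)-\Gamma_{\tilde u}(\tau)|\le C\int_0^\tau|u(t)-\tilde u(t)|\,dt ,
\end{equation}
where $C$ depends on the strategies only through the common bound and $c_0$. Call the integral $\delta$, and extend both barriers by constants to a common interval. For $t\le\tau$, definition \eqref{eq:Gu} gives
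\[
|s_u(t)-s_{\tilde u}(t)|+|D_u(s_u(t))-D_{\tilde u}(s_{\tilde u}(t))|\le C\delta .
\]
The barrier $D_u$ is Lipschitz with constant $\bar\kappa/c_0$. Hence $|D_u-D_{\tilde u}|\le C\delta$ on $[0,s_{\tilde u}(\tau)]$, and parts (1) and (2) of Lemma \ref{lem:bar} give \eqref{eq:volterra}.

Let $C_1$ bound $\Gamma_u$ over all strategies with $a(u)\le\ell/\gamma$. Let $\mathcal U$ be the set of strategies $u_\circ/g$ with $g$ measurable and $\gamma\le g\le C_1$. The map $\Psi(u):=u_\circ/\Gamma_u$ sends $\mathcal U$ into itself. By \eqref{eq:volterra}, it is a contraction for the norm $\sup_\tau e^{-\Lambda\tau}|u(\tau)|$ when $\Lambda$ is large. It therefore has a unique fixed point $u^*$.

By Theorem \ref{thm:char}, $u^*$ is an equilibrium. Any equilibrium satisfies \eqref{eq:fix}, so after a change on a null set it is a fixed point of $\Psi$ in $\mathcal U$. This proves uniqueness. It also shows that the solutions for different horizons are consistent, so $\Gamma:=\Gamma_{u^*}$ is defined on $[0,\infty)$. Formula \eqref{eq:value} follows from \eqref{eq:cost}.

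Suppose that $u=u_\circ/g$ with $g$ smooth and nondecreasing. Then $D_u'(s_u(\tau))=\kappa g(\tau)/\ell$, so $D_u$ is smooth and convex. By Lemma \ref{lem:bar}, $\Gamma_u$ is smooth and nondecreasing. Iterating $\Psi$ from $u_\circ/\gamma$ shows that $\Gamma$ is a uniform limit of nondecreasing functions on $[0,T]$, so it is nondecreasing.

Write $D=D_{u^*}$ and $s=s_{u^*}$. Then $s'=\ell^2/G_D(s)^2$ and $D'=\kappa G_D/\ell$, where $G_D$ is smooth. Hence $s$, $\Gamma$ and $D$ are smooth, $D$ is convex, and \eqref{eq:stefan} holds. The last two assertions follow from \eqref{eq:FK}, since $\p(H_s>\hat x(s))>0$ for $s>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
We use induction on $i$. Suppose that selves $1,\dots,i-1$ hold deterministic positions. After any history, the cost to self $i$ of a position $\eta$ is $-x_0+\phi_i(\eta)$, where $\phi_i$ does not depend on the history. It is a finite supremum of convex functions, and hence continuous. With $\Delta_i:=\tau_i-\tau_{i-1}$, formula \eqref{eq:cost} gives
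\[
\phi_i(\eta)-\phi_i(0)\ge\Delta_i\Big(\frac\gamma2a(\eta)^2-\ell a(\eta)\Big).
\]
So minimizers exist, and they satisfy $a(\eta)\le2\ell/\gamma$.

Suppose there are two minimizers $\eta\ne\tilde\eta$, and take the model $\q^y$ that attains the supremum at their midpoint. It is equivalent to a nondegenerate Gaussian model, so the gain of the position $\eta-\tilde\eta$ over the period has positive variance. The cost under $\q^y$ is then strictly convex on the segment from $\eta$ to $\tilde\eta$. This makes $\phi_i$ smaller at the midpoint than its minimum, a contradiction. Self $i$ therefore has exactly one best response $u_i$, the same after every history. The induction proves existence and uniqueness.

Put $\Gamma_i:=\Gamma_{u^\Delta}(\tau_{i-1})$. Uniformly over $a(\eta)\le2\ell/\gamma$, formula \eqref{eq:cost} and the Lipschitz bound on $\Gamma_u$ give
\[
\phi_i(\eta)-\phi_i(0)=\Delta_i\big(F(\Gamma_i,\eta)+O(\Delta)\big).
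\]
Strong convexity of $F(\Gamma_i,\cdot)$ yields $|u_i-u_\circ/\Gamma_i|\le C\sqrt\Delta$. Hence $|u^\Delta-u_\circ/\Gamma_{u^\Delta}|\le C\sqrt\Delta$ on $(0,T]$. By \eqref{eq:volterra} with $u=u^*$,
\[
|u^\Delta(\tau)-u^*(\tau)|\le C\sqrt\Delta+C\int_0^\tau|u^\Delta(t)-u^*(t)|\,dt ,
\]
and Gronwall's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lil}]
We use the notation \eqref{eq:AT} and regard $p$ and $q$ as functions of $(\tau,x)$ through $s=s_{u^*}(\tau)$. Since $D'=\kappa/\sigma$,
\begin{equation}\label{eq:ptau}
p_\tau=\tfrac12\sigma^2p_{xx}+\kappa\sigma p_x,\qquad p(\tau,0)=0 .
\end{equation}
Steps 1--3 prove the lower bound on $\Gamma$, and Steps 4--5 prove the upper bound.

\emph{Step 1: a virial identity.} For $m\ge0$, define $y(\tau,m)$ and $w(\tau,m)$ by
\[
p(\tau,\sigma y)=m,\qquad w:=\sigma\,q(\tau,\sigma y).
\]
Then $y=\int_0^m dm'/w$ and $w_m=\sigma q_x/q$. By Lemma \ref{lem:bar}, $w$ is positive, nonincreasing and convex in $m$. The equilibrium condition says that $w(\tau,1)=\ell$. The boundary condition in \eqref{eq:robin} gives $w_m(\tau,0)=-2\kappa$ for $\tau>0$, while $w(0,\cdot)\equiv\ell$. Put
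\[
m_c:=1+\frac\ell{2\kappa},\qquad w_*(m):=2\kappa(m_c-m),\qquad\psi:=w-w_*,\qquad\omega(\tau):=w(\tau,m_c).
\]
The function $\psi$ is convex and nondecreasing in $m$, with $\psi(\tau,1)=0$ and $\psi(\tau,m_c)=\omega(\tau)$. The function $\omega$ is continuous, takes values in $(0,\ell]$, and starts at $\ell$. These properties imply
\begin{equation}\label{eq:wbd}
w_*(m\vee1)\le w\le\ell+2\kappa,\qquad|\psi|\le C\omega,\qquad\text{for }0\le m\le m_c .
\end{equation}

By \eqref{eq:ptau}, $(\sigma y)_\tau=-p_\tau/q=-\frac12\sigma\psi_m$. Integrating from $1$ to $m$, we obtain
\begin{equation}\label{eq:virial}
\partial_\tau\big(\sigma I(\tau,m)\big)=-\tfrac12\sigma\,\psi(\tau,m),\qquad I(\tau,m):=\int_1^my(\tau,m')\,dm' .
\end{equation}
Write
\[
I_c(\tau):=I(\tau,m_c)=\int_0^{m_c}\frac{m_c-m\vee1}{w(\tau,m)}\,dm ,
\]
and let $I_*$ be the same integral with $w_*$ in place of $w$. By \eqref{eq:wbd}, the integrand is at most $1/(2\kappa)$ and $c\le I_c\le C$. Moreover, $|I_c-I_*|$ is bounded by a function of $\omega$ alone that tends to zero with $\omega$. Set $\rho:=I_*/I_c$ and $\bar\sigma:=\sigma/\rho$. Then $\bar\sigma$ is comparable to $\sigma$, and \eqref{eq:virial} gives
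\begin{equation}\label{eq:sbar}
-\frac{\bar\sigma'}{\bar\sigma}=\frac{\rho\,\omega}{2I_*}\in(0,C].
\end{equation}

\emph{Step 2: a level above $m_c$ stays near the boundary.} Fix $\eps\in(0,1/8)$. For small $\beta>0$, put
\[
\alpha:=2I_*\beta,\quad y_0:=\beta^{-1/2},\quad T_\beta:=e^{(1-\eps)\kappa^2/\beta},\quad m_j:=m_c+\frac{(1-j\eps)\alpha}{2\kappa}\quad(j=1,2).
\]
We claim that, for all sufficiently small $\beta$,
\begin{equation}\label{eq:tight}
y(\tau,m_2)\le4y_0\qquad\text{for all }\tau\le T_\beta .
\end{equation}

Suppose first that $\omega(\tau)\ge\alpha$. Then $w(\tau,m_1)\ge w_*(m_1)+\alpha=\eps\alpha$. So $w\ge\max\{w_*(m\vee1),\eps\alpha\}$ on $[0,m_1]$, and
\begin{equation}\label{eq:tight0}
y(\tau,m_1)\le C_\eps\log(1/\beta)\le y_0 .
\end{equation}

Suppose next that $\omega(\tau)<\alpha$, and let $\tau_0<\tau$ be the last time at which $\omega=\alpha$. On $[\tau_0,\tau]$ we have $\omega\le\alpha$, so $\rho=1+o(1)$ there, uniformly as $\beta\to0$. For $0\le r\le\tau-\tau_0$, let
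\[
Z_r:=3y_0\bar\sigma(\tau)+\int_0^r\sigma(\tau-t)(\kappa\,dt+dW_t),\qquad\xi_r:=\frac{Z_r}{\bar\sigma(\tau-r)} .
\]
By \eqref{eq:sbar}, with coefficients evaluated at $\tau-r$,
\[
d\xi_r=\rho\Big(\kappa-\frac{\omega}{2I_*}\xi_r\Big)dr+\rho\,dW_r,\qquad\xi_0=3y_0,\qquad\frac\omega{2I_*}\le\beta .
\]
Let $\mathcal L$ be the generator of $\xi$, and set
\[
\vartheta:=1-\eps/2,\qquad g(\xi):=\frac\vartheta\beta\big((\kappa-\beta\xi)^+\big)^2,\qquad f:=e^g .
\]
The function $f$ is nonincreasing and has a locally Lipschitz derivative. We have $\mathcal Lf=0$ for $\xi>\kappa/\beta$. For $0\le\xi<\kappa/\beta$,
\[
\mathcal Lf\le\beta e^g\big[\rho^2\vartheta-2\rho(1-\rho\vartheta)g\big]\le C_\eps\beta ,
\]
because $1-\rho\vartheta\ge\eps/4$ for small $\beta$. Also, for small $\beta$,
\[
g(2y_0)-g(3y_0)\ge\kappa y_0,\qquad g(2y_0)\ge(1-3\eps/4)\kappa^2/\beta .
\]
By It\^o's formula, the probability that $\xi$ reaches $2y_0$ by time $\tau-\tau_0$ is at most
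\[
\frac{f(3y_0)+C_\eps\beta T_\beta}{f(2y_0)}\le e^{-\kappa y_0}+C_\eps\beta e^{-\eps\kappa^2/(4\beta)}=o(\beta).
\]
If $\xi$ does not reach $2y_0$, then $Z$ stays positive and ends above $2y_0\bar\sigma(\tau_0)\ge y_0\sigma(\tau_0)$. At such a point $p(\tau_0,\cdot)\ge m_1$, by \eqref{eq:tight0} at time $\tau_0$. By \eqref{eq:ptau}, the process $p(\tau-r,Z_r)$, stopped when $Z$ hits zero, is a nonnegative martingale. Hence
\[
p(\tau,3y_0\bar\sigma(\tau))\ge m_1(1-o(\beta))\ge m_2 ,
\]
since $m_1-m_2=\eps I_*\beta/\kappa$. Thus $y(\tau,m_2)\le3y_0/\rho\le4y_0$, and \eqref{eq:tight} follows.

\emph{Step 3: the lower bound.} For $\tau\le T_\beta$, estimate \eqref{eq:tight} gives
\[
I_c\le I(\tau,m_2)\le I_c+C\sqrt\beta .
\]
Since $\psi$ is nondecreasing and $w>0$, we also have $\psi(\tau,m_2)\ge\max\{\omega,(1-2\eps)\alpha\}$. By \eqref{eq:virial}, $\sigma I(\tau,m_2)$ decays at the relative rate $\psi(\tau,m_2)/(2I(\tau,m_2))$. If $\omega\le\sqrt\beta$, then $I_c=I_*+o(1)$, and this rate is at least $(1-3\eps)\beta$. If $\omega>\sqrt\beta$, it is at least $c\sqrt\beta\ge\beta$. As $I(\tau,m_2)$ lies between two positive constants,
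\[
\sigma(\tau')\le C\sigma(\tau)e^{-(1-3\eps)\beta(\tau'-\tau)},\qquad0\le\tau\le\tau'\le T_\beta .
\]
Choose $\beta$ so that $T_\beta=\tau'$. For all large $\tau'$ and all $\tau\le\tau'$, we get
\begin{equation}\label{eq:decay}
\sigma(\tau')\le C\sigma(\tau)\exp\Big(-(1-4\eps)\kappa^2\,\frac{\tau'-\tau}{\log\tau'}\Big).
\end{equation}
Taking $\tau=0$ and then letting $\eps\downarrow0$ proves that $\liminf_{\tau\to\infty}\frac{\log\tau}\tau\log\Gamma(\tau)\ge\kappa^2$.

\emph{Step 4: a Brownian motion stays below the boundary.} By \eqref{eq:decay}, $A(0)$ and $\Theta(0)$ are finite. Integrating \eqref{eq:decay} over $\tau'\in[\tau,2\tau]$ and $\tau'>2\tau$ gives $A(\tau)\le C\sigma(\tau)\log\tau$ for large $\tau$. Monotonicity of $\sigma$ gives $\Theta\le\sigma A$, and \eqref{eq:sbar} gives $\Theta\ge c\sigma^2$. Define the increasing function $R$, and a smooth function $\varphi$ on $[R(0),\infty)$, by
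\[
R(\tau):=-\log\Theta(\tau),\qquad\varphi(R(\tau)):=\frac{\kappa A(\tau)}{\sqrt{\Theta(\tau)}} .
\]
For large $\tau$, the preceding bounds say that
\begin{equation}\label{eq:R}
R(\tau)=2\log\Gamma(\tau)+O(\log\log\tau),\qquad\varphi(R(\tau))\le C\log\tau .
\end{equation}

Fix $\tau$ and write $\hat x_\tau:=\hat x(s_{u^*}(\tau))$. As $t$ runs from $\tau$ down to $0$, the process
\[
Z^\tau_t:=\hat x_\tau+\kappa\big(A(t)-A(\tau)\big)+W_{\Theta(t)}-W_{\Theta(\tau)}
\]
is a time change of a copy of $\hat x_\tau+N$. So \eqref{eq:p} and \eqref{eq:G} give
\[
1=\gamma\,\E\big[Z^\tau_0\id_{\{Z^\tau>0\text{ on }[0,\tau]\}}\big].
\]
The second moment of $Z_0^\tau$ is bounded uniformly in $\tau$. By the Cauchy--Schwarz inequality, the event in the indicator has probability at least some $c_1>0$ that does not depend on $\tau$. By \eqref{eq:Gx}, $\hat x_\tau\le1/\Gamma(\tau)\to0$. Let $\tau\to\infty$ along the integers and apply the reverse Fatou lemma. With probability at least $c_1$, we obtain $W_{\Theta(t)}+\kappa A(t)\ge0$ for all $t\ge0$. Equivalently,
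\begin{equation}\label{eq:OU}
\p\big(\chi_r\le\varphi(r)\text{ for all }r\ge R(0)\big)\ge c_1,\qquad\chi_r:=-e^{r/2}W_{e^{-r}} .
\end{equation}
Here $\chi$ is a centered Gaussian process with covariance $e^{-|r-r'|/2}$.

\emph{Step 5: the upper bound.} Fix $\eps\in(0,1)$. We claim that the Lebesgue measure of
\[
E_R:=\{r\in[R(0),R]:\varphi(r)\le h_R\},\qquad h_R:=\sqrt{2(1-\eps)\log R},
\]
is $o(R)$ as $R\to\infty$. Otherwise it is at least $\delta R$ along a sequence, for some $\delta>0$. Choose $l$ with $\varrho:=e^{-l/2}<\eps$. Then $E_R$ contains $n\ge\delta R/(2l)$ points $r_i$ at mutual distance at least $l$. The variables $\chi_{r_i}$ have unit variance and pairwise correlations at most $\varrho$. Slepian's inequality \cite{slepian} states that raising the correlations of such a Gaussian vector raises the probability that its maximum is below a given level. So, with independent standard normal variables $\zeta_i$,
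\[
\p\Big(\max_{i\le n}\chi_{r_i}\le h_R\Big)\le\p\Big(\sqrt\varrho\,\zeta_0+\sqrt{1-\varrho}\,\max_{1\le i\le n}\zeta_i\le h_R\Big).
\]
The right side tends to zero, because $\max_{i\le n}\zeta_i/\sqrt{2\log n}\to1$ in probability and $\varrho<\eps$. This contradicts \eqref{eq:OU} and proves the claim. Since $\eps$ is arbitrary,
\begin{equation}\label{eq:phi2}
\int_{R(0)}^R\varphi(r)^2dr\ge(2-o(1))\,R\log R .
\end{equation}

Differentiate $\kappa A=e^{-R/2}\varphi(R)$ in $\tau$ and use $R'=\sigma^2e^R$. This gives $(\varphi/2-\varphi')^2R'=\kappa^2$. Therefore
\[
\kappa^2\tau=\int_{R(0)}^{R(\tau)}\Big(\frac\varphi2-\varphi'\Big)^2dr\ge\frac14\int_{R(0)}^{R(\tau)}\varphi^2dr-\frac12\varphi(R(\tau))^2 .
\]
By \eqref{eq:R} and \eqref{eq:phi2}, $R(\tau)\log R(\tau)\le(2+o(1))\kappa^2\tau$. Hence $R(\tau)\le(2+o(1))\kappa^2\tau/\log\tau$. The first relation in \eqref{eq:R} now gives $\limsup_{\tau\to\infty}\frac{\log\tau}\tau\log\Gamma(\tau)\le\kappa^2$.
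\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gain}]
Let $u=u_\circ/g$ be a strategy with $g>0$, and put $\mathcal A:=\int_0^\tau\ell/g(t)\,dt$. Consider the model whose covariance attains $a(u_\circ)$ and whose drift is constant, chosen by a fair coin between a maximizer and a minimizer of $u_\circ'b$. For $x_0=0$, the mean of $X$ is $(\ell+\kappa)\mathcal A$ and its variance is $\kappa^2\mathcal A^2+s_u(\tau)$. Hence
\begin{equation}\label{eq:coin}
J(\tau,0;u)\ge\frac\gamma2\big(\kappa^2\mathcal A^2+s_u(\tau)\big)-(\ell+\kappa)\mathcal A .
\end{equation}
The choice $g\equiv\gamma$ gives the bound for the game strategy.

For $g=\Gamma$, formula \eqref{eq:value} gives $-J(\tau,0;u^*)=\ell\mathcal A/2$, which is positive and increasing. Inserting this in \eqref{eq:coin} yields $\mathcal A\le(\ell+2\kappa)/(\gamma\kappa^2)$, which is the upper bound. For the lower bound, fix $m<m_c$. By \eqref{eq:wbd}, $y(\tau,m)$ is bounded in $\tau$. By \eqref{eq:pbd},
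\[
m\le\gamma\sigma(\tau)y(\tau,m)+\gamma\kappa\mathcal A .
\]
Letting $\tau\to\infty$ and then $m\uparrow m_c$ gives $\lim_{\tau\to\infty}\mathcal A\ge m_c/(\gamma\kappa)=(\ell+2\kappa)/(2\gamma\kappa^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ent}]
Under $\p$, the variable $X$ is Gaussian with variance $s=s(\tau):=\int_0^\tau|u(t)|^2dt$. Suppose $s>0$. Among measures that shift its mean by $\delta$ and multiply its variance by $z$, the least relative entropy is $\delta^2/(2s)+(z-1-\log z)/2$. It is attained by a density that is a function of $X$ and keeps $X$ Gaussian. Maximizing over $\delta$ and $z$ gives
\[
J(\tau,x_0;u)=-x_0-\int_0^\tau u(t)'B\,dt+\frac\theta2s-\frac1{2\theta}\log(1-\gamma\theta s)
\]
if $\gamma\theta s<1$, and $J=\infty$ otherwise. The formula also holds for $s=0$. This proves the last assertion.

For a strategy of finite cost, the formula can be written as
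\[
J=-x_0+\int_0^\tau\Big(\frac{\Gamma^\theta(t)}2|u(t)|^2-u(t)'B\Big)dt,\qquad\Gamma^\theta:=\theta+\frac\gamma{1-\gamma\theta s}.
\]
As in the proof of Theorem \ref{thm:char}, $u$ is an equilibrium if and only if $u=B/\Gamma^\theta$ almost everywhere. Since $d\Gamma^\theta/ds=\theta(\Gamma^\theta-\theta)^2$, this is equivalent to the stated differential equation. That equation has a unique global solution, along which $\gamma\theta s<1$. The solution increases to infinity, so its derivative tends to $\theta|B|^2$.
\end{proof}

\end{document}
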